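\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\setlist[enumerate]{label=(\roman*)}

\newcommand{\E}{\mathbb E}
\newcommand{\ind}{\mathbf 1}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\QP}{\mathcal Q(P)}
\newcommand{\eps}{\varepsilon}
\newcommand{\bF}{\overline F}
\newcommand{\bG}{\overline G}
\newcommand{\bH}{\overline H}
\newcommand{\up}{\overline\theta}
\newcommand{\lo}{\underline\theta}

\title{Partial Identification of Survival Prediction Performance under Bounded Dependence between Event and Censoring Times}
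\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inverse probability of censoring weighting (IPCW) evaluates survival predictions as if censoring were independent, whereas bounds that allow arbitrary dependence can be too wide to rank two models.
We study what is identified when only the strength of the dependence is bounded, with no copula or other model for its form.
The target is the mean of a bounded loss that is continuous outside finitely many event times, such as a difference of integrated Brier scores, and the probability of follow-up to the horizon is bounded away from zero.
Under any bound on the mutual information that exceeds the least value compatible with the data, we derive the sharp bounds from an exact convex dual.
They give the amount of dependence that a ranking withstands, and they have a closed form for a survival probability with continuous observed times and no covariates.
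When the maximal correlation given the covariates is at most $\rho$ and the observed times have conditional densities, we prove that the largest bias of IPCW is $\{\gamma/\pi+o(1)\}\rho\log(1/\rho)$ as $\rho\to0$, with an explicit constant $\gamma$.
A Gaussian copula with the same maximal correlation produces a bias of only $O(\rho)$.
Finally, for the mutual information between the censoring time and the pair of event time and covariates, we construct a consistent test of dominance whose level holds at every sample size and for every observed-data distribution.
\end{abstract}

\section{Introduction}\label{sec:intro}

A comparison of survival prediction models depends on what is assumed about the event times of censored individuals.
The usual criterion, the integrated Brier score (IBS), is estimated by inverse probability of censoring weighting (IPCW), which treats censoring as independent of the event time, possibly given the covariates (Graf et al., 1999; Gerds \& Schumacher, 2006).
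The data cannot confirm this assumption (Tsiatis, 1975).

Komiyama and Matsuda (2026a) removed the assumption altogether.
They obtained sharp bounds on the IBS and on IBS differences under arbitrary dependence, and later treated the concordance index in the same way (Komiyama \& Matsuda, 2026b).
Their tests ranked the models in a data set with 0.4\% censoring before the horizon, but ranked no pair in data sets with 22.4\% and 56.3\%.
In the latter situation, one does not learn whether a slight dependence would reverse the IPCW ranking or only an extreme one.
They list narrower bounds under weak assumptions as future work, and they note that their inference is not uniform over observed-data distributions.

Existing sensitivity analyses restrict the form of the dependence as well as its strength.
They specify a copula or frailty family (Klein \& Moeschberger, 1988; Zheng \& Klein, 1995; Lillelund et al., 2026), a selection function (Scharfstein \& Robins, 2002), or bounds on a hazard ratio at every time (Slud \& Rubinstein, 1983).
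For parametric models, Copas and Eguchi (2005) and Siannis et al.\ (2005) give first-order approximations to the largest bias near an ignorable mechanism.

In this paper, we bound only a measure of dependence between the two times.
We consider two classical measures that vanish exactly under independence: the mutual information and the maximal correlation (Gebelein, 1941; R\'enyi, 1959).
The main obstacle is that both compare the joint distribution with the product of its own margins, and these margins are themselves unidentified.

Divergence constraints have been used for sensitivity analysis in other problems, including unmeasured confounding (Jin et al., 2022), structural models (Christensen \& Connault, 2023), and missing data (Ober-Reynolds, 2024).
Our proofs also borrow three ideas.
The first is the doubly robust transformation of censored outcomes (Robins \& Rotnitzky, 1992; Rubin \& van der Laan, 2007).
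The second is the reverse information projection (Li, 1999; Larsson et al., 2025).
The third is the logarithmic growth of the norm of triangular truncation of matrices (Kwapie\'n \& Pe{\l}czy\'nski, 1970), whose constant $1/\pi$ is due to Angelos et al.\ (1992).
To our knowledge, sharp bounds under right censoring have not previously been obtained for either measure of dependence.

We make three contributions, for bounded losses and under a condition on follow-up to the horizon.
First, we solve the identification problem under every mutual information bound above the least compatible value (Theorem~\ref{thm:mi}).
The problem is not convex as posed, but on the distributions compatible with the data it reduces exactly to a convex one.
For the IBS, with dependence measured given the covariates, the resulting bounds run from the IPCW value to the bounds of Komiyama and Matsuda (2026a).
Second, for observed times with conditional densities, we find the leading term of the sharp bounds under a small maximal correlation $\rho$ (Theorem~\ref{thm:rho}).
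It has order $\rho\log(1/\rho)$ outside degenerate cases, so that a Gaussian copula understates the possible bias by an unbounded factor.
Third, for the unconditional mutual information, we give confidence bounds that are valid in finite samples without any smoothness or regression model (Theorem~\ref{thm:test}).

Section~\ref{sec:id} presents the identification results, Section~\ref{sec:inf} the inference, and Section~\ref{sec:conc} the conclusions.
The proofs are collected in Appendices~\ref{app:id} and~\ref{app:inf}.

\section{Partial identification under bounded dependence}\label{sec:id}

Section~\ref{sub:frame} fixes the notation.
Sections~\ref{sub:mi} and~\ref{sub:explicit} treat the mutual information, and Section~\ref{sub:rho} treats the maximal correlation.

\subsection{Framework and evaluation targets}\label{sub:frame}

Fix a horizon $0<\tau<\infty$.
Throughout, $T$ and $C$ denote the event and censoring times truncated at $\tau$, so that both lie in $[0,\tau]$, and the covariates $X$ take values in a standard Borel space $\mathcal X$.
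The observation is $O=(Y,\Delta,X)$, with $Y=\min(T,C)$ and $\Delta=\ind(T\le C)$.
Thus $\Delta=0$ means censoring before the horizon, and $Y=\tau$ means event-free follow-up until the horizon.
We write $P$ for the distribution of $O$ and $\QP$ for the set of distributions $Q$ of $(T,C,X)$ that generate $P$.
Truncation loses nothing: each $Q\in\QP$ extends to untruncated times by drawing, on $Y=\tau$, the untruncated observation given $X$ and choosing any pair of times that produces it.

The target is $\theta(Q)=\E_Q\,\varphi(T,X)$ for a fixed loss $\varphi$, whose supremum norm we denote by $\|\varphi\|$.

\begin{assumption}[Loss]\label{as:loss}
The function $\varphi$ is bounded and measurable, and there is a finite set of times outside which $\varphi(\cdot,x)$ is continuous for every $x$.
\end{assumption}

\noindent The IBS of a fixed model $\widehat S_j$ corresponds to
\[
\varphi_j(t,x)=\frac1\tau\int_0^\tau\{\ind(t>s)-\widehat S_j(s\mid x)\}^2\,ds,
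\]
and an IBS difference corresponds to $\varphi_j-\varphi_k$.
Survival probabilities and restricted means are also covered.
Lower bounds follow from upper bounds on replacing $\varphi$ by $-\varphi$.

Dependence is measured conditionally on a statistic $V=v(X)$.
The choice $V=X$ measures departures from conditionally independent censoring, and a constant $V$ measures departures from $C\perp(T,X)$.

\begin{assumption}[Follow-up]\label{as:follow}
For some $\eta>0$, $P(Y=\tau\mid V)\ge\eta$ almost surely.
\end{assumption}

For a distribution $F$ on $[0,\tau]$, write $\bF(t)=F([t,\tau])$ and $\bF(t+)=F((t,\tau])$.
Let $F_v$ and $G_v$ be the population Kaplan--Meier and reverse Kaplan--Meier distributions given $V=v$.
Their hazard measures on $[0,\tau)$ are
\[
\frac{P(Y\in dt,\Delta=1\mid v)}{P(Y\ge t\mid v)}
\qquad\text{and}\qquad
\frac{P(Y\in dc,\Delta=0\mid v)}{P(Y\ge c\mid v)-P(Y=c,\Delta=1\mid v)},
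\]
and their remaining mass is at $\tau$.
Product integration (Gill \& Johansen, 1990) gives $P(Y\ge t\mid v)=\bF_v(t)\bG_v(t)$, and hence
\begin{equation}\label{eq:km}
P(Y\in dt,\Delta=1\mid v)=\bG_v(t)F_v(dt),\qquad
P(Y\in dc,\Delta=0\mid v)=\bF_v(c+)G_v(dc).
\end{equation}
That is, $F_v\otimes G_v$ generates the distribution of $(Y,\Delta)$ given $V=v$.
We choose versions with $\bF_v(\tau),\bG_v(\tau)\ge\eta$ for all $v$.
When $V=X$, let $Q^\circ\in\QP$ have conditional distributions $F_x\otimes G_x$.
Then $\theta^\circ=\theta(Q^\circ)$ is the quantity that IPCW estimates when it uses the weights $1/\bG_X$.

We will need the doubly robust transformation in the following form.
Let $F$ and $G$ be distributions on $[0,\tau]$ with $\bG(\tau)>0$, and let $\xi$ be bounded and measurable.
Let $m(c)$ be the $F$-mean of $\xi$ on $(c,\tau]$, set to zero if this interval has no mass.
With $z=\delta\xi(y)+(1-\delta)m(y)$, define
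\begin{equation}\label{eq:dr}
A_{F,G}\,\xi(y,\delta)=z+\int_{[0,y)}\{z-m(s)\}\,\omega(ds),
\qquad
\omega(ds)=\frac{G(ds)}{\bG(s)\bG(s+)}.
\end{equation}
When $V=X$, we write $A\varphi(O)$ and $m(t,x)$ for these quantities computed from $F_x$, $G_x$, and $\varphi(\cdot,x)$.

\subsection{Bounded mutual information}\label{sub:mi}

Let $\mu_Q$ be the distribution of $(T,X)$ under $Q$, and let $\KL$ denote Kullback--Leibler divergence.
The mutual information between $C$ and $(T,X)$ given $V$ is
\[
I_V(Q)=\KL\bigl(Q\,\|\,\mu_Q\otimes Q_{C\mid V}\bigr).
\]
For $V=X$, this is the conditional mutual information between $T$ and $C$.
For example, a conditional Gaussian copula with correlation $r$ has $I_X(Q)\le-\frac12\log(1-r^2)$.
For a budget $\eps<\infty$, the identified set is
\[
\{\theta(Q):Q\in\QP,\ I_V(Q)\le\eps\},
\]
and its infimum $\lo_I(\eps)$ and supremum $\up_I(\eps)$ are the sharp bounds.
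Let $\eps_0=\inf_{Q\in\QP}I_V(Q)$.
It is zero when $V=X$, but can otherwise be positive because censoring may visibly depend on the covariates.

The constraint $I_V(Q)\le\eps$ does not define a convex set of full-data distributions, since mixtures of product distributions are dependent.
The first step is to replace it by one that does.
Let $Q^\flat$ be the distribution of $(T,O)$ under $Q$, which discards $C$ when it is unobserved.
Let $\Pi_\mu$ be the distribution of $(T,O)$ when $(T,X)\sim\mu$ and $C$ is then drawn from $G_V$.
Define
\[
J(Q)=\KL\bigl(Q^\flat\,\|\,\Pi_{\mu_Q}\bigr).
\]
Because $G_V$ is determined by $P$, both arguments are linear in $Q$, and $J$ is convex on $\QP$.

\begin{proposition}[Convex reduction]\label{prop:convex}
Under Assumption~\ref{as:follow}, every $Q\in\QP$ satisfies $J(Q)\le I_V(Q)$.
Moreover, there is $Q'\in\QP$ with the same distribution of $(T,O)$ and $I_V(Q')=J(Q)$.
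\end{proposition}

The constraints $I_V\le\eps$ and $J\le\eps$ therefore give the same identified set.
The reduction resembles the splitting of mutual information into two directed parts (Massey \& Massey, 2005): the part that concerns censoring times after the event can be removed without changing the data or the target.

To state the bounds, fix $\lambda>0$.
Call a measurable function $a:[0,\tau)\times\mathcal X\to[0,\infty)$ \emph{feasible} if
\[
b(t,x)=e^{-\lambda\varphi(t,x)}-\int_{[0,t)}a(c,x)\,G_{v(x)}(dc)\ \ge\ 0
\qquad\text{for all }(t,x).
\]
Define
\[
U_{\lambda,a}(O)=(1-\Delta)\,a(Y,X)+\Delta\,\frac{b(Y,X)}{\bG_V(Y)},
\qquad
\Psi(\lambda)=\inf_{a\text{ feasible}}\E_P\{-\log U_{\lambda,a}(O)\}.
\]
The variable $U_{\lambda,a}$ is a nonnegative augmented IPCW transformation of $e^{-\lambda\varphi}$: when $C$ is drawn from $G_V$, its mean given $(T,X)$ is $e^{-\lambda\varphi(T,X)}$.
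It is affine in $a$, so $\Psi(\lambda)$ is the value of a convex program that involves only $P$.

\begin{theorem}[Sharp bounds under bounded mutual information]\label{thm:mi}
Suppose that Assumptions~\ref{as:loss} and~\ref{as:follow} hold and that $\eps_0<\infty$.
\begin{enumerate}
\item \emph{Outer bound.}
For every $\lambda>0$, every feasible $a$, and every $Q\in\QP$ with $I_V(Q)\le\eps$,
\[
\theta(Q)\le\lambda^{-1}\{\eps-\E_P\log U_{\lambda,a}(O)\}.
\]
\item \emph{Sharpness.}
The infimum defining $\Psi(\lambda)$ is attained and equals
$\sup_{Q\in\QP}\{\lambda\theta(Q)-I_V(Q)\}$.
For every $\eps>\eps_0$, the identified set is an interval, and
\[
\up_I(\eps)=\inf_{\lambda>0}\frac{\eps+\Psi(\lambda)}{\lambda}.
\]
\item \emph{Breakdown value.}
For $\eps>\eps_0$, we have $\up_I(\eps)<0$ if and only if
\[
\eps<\eps^*=\sup_{\lambda>0}\ \max_{a\text{ feasible}}\E_P\log U_{\lambda,a}(O).
\]
\end{enumerate}
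\end{theorem}

For $\varphi=\varphi_j-\varphi_k$, the inequality $\up_I(\eps)<0$ is the robust strict dominance of Komiyama and Matsuda (2026a), restricted to distributions within the budget.
Thus $\eps^*$ is exactly the amount of dependence that the ranking withstands.
By part (i), a poorly chosen feasible $a$ loosens the bound but cannot invalidate it.
The theorem permits ties and arbitrary mixtures of discrete and continuous times.

\subsection{Explicit bounds and limiting cases}\label{sub:explicit}

For a survival probability, the convex program can be solved in closed form.
Suppose that there are no covariates, and take $\varphi(t)=\ind(t=\tau)$, so that $\theta$ is the probability of no event before the horizon.
Put $y(t)=P(Y\ge t)$, and let $P_\delta(dt)=P(Y\in dt,\Delta=\delta)$ on $[0,\tau)$.
For $\kappa>-y(\tau)$, define
\begin{align*}
s(\kappa)&=(1+\kappa)\exp\Bigl(-\int_{[0,\tau)}\frac{dP_1}{y+\kappa}\Bigr)-\kappa,\\
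\eps(\kappa)&=s(\kappa)\log\Bigl\{1+\frac{\kappa}{s(\kappa)}\Bigr\}-\log(1+\kappa)
+\int_{[0,\tau)}\Bigl\{\log\Bigl(1+\frac\kappa y\Bigr)-\frac{\kappa}{y+\kappa}\Bigr\}\,dP_1 .
\end{align*}

\begin{proposition}[Survival probability]\label{prop:surv}
In this setting, suppose that $y(\tau)>0$ and that $Y$ has no atoms in $[0,\tau)$.
\begin{enumerate}
\item \emph{Sharp bounds.}
We have $\up_I\{\eps(\kappa)\}=s(\kappa)$ for $\kappa>0$ and $\lo_I\{\eps(\kappa)\}=s(\kappa)$ for $-y(\tau)<\kappa<0$.
These bounds are attained by giving censored individuals the event hazard $dP_1/(y+\kappa)$.
\item \emph{Remaining budgets.}
If $\eps>0$ is not of the form $\eps(\kappa)$ with $\kappa>0$, then $\up_I(\eps)=1-P_1([0,\tau))$.
If it is not of this form with $\kappa<0$, and $\int dP_1/\{y-y(\tau)\}=\infty$, then $\lo_I(\eps)=y(\tau)$.
\end{enumerate}
\end{proposition}

The value $s(0)$ is the Kaplan--Meier functional, and the values in part (ii) are the bounds of Peterson (1976).
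In between, one adds a mass $\kappa$ to every risk set, applies the Kaplan--Meier formula, and removes that mass again.
A similar shift of the risk sets appears in the likelihood ratio intervals of Thomas and Grunkemeier (1975), where it describes sampling error.

For general losses and $V=X$, the next result describes both ends of the range of budgets.
Let
\[
\sigma^2=\Var_P\{A\varphi(O)\}-\Var_{Q^\circ}\{\varphi(T,X)\},
\]
which is the amount by which censoring increases the asymptotic variance of an efficient estimator of $\theta^\circ$.

\begin{proposition}[Small and large budgets]\label{prop:limits}
Suppose that Assumptions~\ref{as:loss} and~\ref{as:follow} hold with $V=X$.
\begin{enumerate}
\item \emph{Small budgets.}
As $\eps\downarrow0$, both bounds are $\theta^\circ+O(\sqrt\eps)$.
If $\sigma>0$, then
\[
\up_I(\eps)=\theta^\circ+\sigma\sqrt{2\eps}+O(\eps),\qquad
\lo_I(\eps)=\theta^\circ-\sigma\sqrt{2\eps}+O(\eps).
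\]
\item \emph{Large budgets.}
If $\varphi(\cdot,x)$ is $L$-Lipschitz for every $x$, then for $\eps\ge\log2$,
\[
0\le\sup_{Q\in\QP}\theta(Q)-\up_I(\eps)\le4L\tau e^{-\eps}.
\]
\end{enumerate}
\end{proposition}

Part (i) is a nonparametric counterpart of the link between local bias and lost information found by Copas and Eguchi (2005).
For an IBS difference, $L\tau\le2$, so part (ii) shows that the bounds approach those of Komiyama and Matsuda (2026a) exponentially fast.

\subsection{Bounded maximal correlation}\label{sub:rho}

In this subsection $V=X$.
Say that $Q$ has maximal correlation at most $\rho$ if, for almost every $x$ and all bounded measurable $\alpha$ and $\beta$,
\[
\bigl|\operatorname{Cov}_Q\{\alpha(T),\beta(C)\mid x\}\bigr|
\le\rho\,\sd_Q\{\alpha(T)\mid x\}\,\sd_Q\{\beta(C)\mid x\}.
\]
Let $\lo_R(\rho)$ and $\up_R(\rho)$ be the infimum and supremum of $\theta(Q)$ over such $Q\in\QP$.
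Since no transformations of the two times can have a correlation above $\rho$, one might expect the bias of IPCW to be $O(\rho)$.
This is false in general.

\begin{theorem}[Sharp bounds under small maximal correlation]\label{thm:rho}
Suppose that $\varphi$ is bounded and measurable and that Assumption~\ref{as:follow} holds with $V=X$.
\begin{enumerate}
\item \emph{Outer bound.}
If $Q\in\QP$ has maximal correlation at most $\rho\in(0,1]$, then
\[
|\theta(Q)-\theta^\circ|\le\frac{4\|\varphi\|}{\eta}\Bigl(\frac\rho\pi\log\frac1\rho+5\rho\Bigr).
\]
\item \emph{Exact leading term.}
Suppose also that the distribution of $Y$ given $X$ has a Lebesgue density on $[0,\tau)$.
Let $f_x$ and $g_x$ be the densities of $F_x$ and $G_x$ there, and put
\[
\gamma=\E_P\int_0^\tau\frac{|\varphi(t,X)-m(t,X)|}{\bG_X(t)}\sqrt{f_X(t)g_X(t)}\,dt .
\]
Then
\[
\lim_{\rho\downarrow0}\frac{\up_R(\rho)-\theta^\circ}{\rho\log(1/\rho)}
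=\lim_{\rho\downarrow0}\frac{\theta^\circ-\lo_R(\rho)}{\rho\log(1/\rho)}
=\frac\gamma\pi .
\]
\end{enumerate}
\end{theorem}

The constant $\gamma$ is determined by $P$ and $\varphi$.
It vanishes only if, at almost all times when both events and censoring occur, the loss from an immediate event equals the expected loss of a survivor.

A conditional Gaussian copula with correlation $\rho$ has maximal correlation at most $\rho$ (Gebelein, 1941) and mutual information $O(\rho^2)$.
By Proposition~\ref{prop:limits}(i), its bias is $O(\rho)$.
When $\gamma>0$, a sensitivity analysis with that family therefore covers a vanishing fraction of the range between $\lo_R(\rho)$ and $\up_R(\rho)$.

The logarithm arises because censoring depends on the order of $T$ and $C$.
In the construction that attains the leading term, the joint density is perturbed by a term proportional to $\rho/(t-c)$ for $|t-c|$ larger than about $\rho$.
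Such a perturbation makes, for example, dropout more likely shortly before the event.
Each of the roughly $\log(1/\rho)$ time scales adds the same amount of bias.
The maximal correlation does not accumulate over these scales, because $1/\{\pi(t-c)\}$ is the kernel of the Hilbert transform, which has norm one.

\section{Estimation and inference}\label{sec:inf}

This section takes $V$ constant and writes $I$ for $I_V$ and $G$ for $G_V$.
The budget then measures departures from $C\perp(T,X)$, the assumption behind IPCW with marginal weights.
Let $O_1,\dots,O_n$ be independent draws from $P$, with $\varphi$ fixed independently of them.
Write $\widehat\eta$ for the proportion with $Y_i=\tau$ and $\widehat G$ for the reverse Kaplan--Meier estimator.

\subsection{Estimators}

Feasibility in Theorem~\ref{thm:mi} depends on the unknown $G$, so we enforce it by rescaling.
A \emph{certificate} is a triple $(\lambda,\zeta,a)$ with $\lambda>0$, $0<\zeta\le1$, and $a$ measurable, bounded away from zero and infinity, and constant in time on each interval of a finite partition of $[0,\tau)$.
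Its size $M$ is the largest of $e^{\lambda\|\varphi\|}$, $1/\zeta$, $\sup a$, $\sup(1/a)$, and the supremum over $x$ of the total variation of $a(\cdot,x)$.
For a distribution $H$ with $\bH(\tau)>0$, put
\[
B_H(t,x)=e^{\lambda\varphi(t,x)}\int_{[0,t)}a(c,x)\,H(dc),\qquad
N_H(x)=\zeta+\max\Bigl\{1,\sup_tB_H(t,x)\Bigr\},
\]
and define the individual contribution
\begin{align*}
d_H(O)={}&\log N_H(X)-(1-\Delta)\log a(Y,X)\\
&+\Delta\bigl[\lambda\varphi(Y,X)+\log\bH(Y)-\log\{N_H(X)-B_H(Y,X)\}\bigr].
\end{align*}
The function $a/N_G$ is feasible, and $d_G=-\log U_{\lambda,a/N_G}$.
Hence $(\eps+\E_Pd_G)/\lambda$ is an upper bound on the target, and we estimate $\E_Pd_G$ by the sample average of $d_{\widehat G}$.

\subsection{Confidence bounds and tests}

Let $(\lambda_l,\zeta_l,a_l)$, $l=1,2,\dots$, be a finite or infinite list of certificates chosen independently of the sample, with sizes $M_l$ and contributions $d^{(l)}_H$.
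For $0<\alpha<1$, let $z_l=\{\log(3\cdot2^l/\alpha)/(2n)\}^{1/2}$ and
\[
\widehat U(\eps)=\inf_{l:\,z_l<\widehat\eta}\ \frac1{\lambda_l}
\Bigl\{\eps+\frac1n\sum_{i=1}^nd^{(l)}_{\widehat G}(O_i)+\frac{30M_l^3z_l}{(\widehat\eta-z_l)^2}\Bigr\},
\]
with $\inf\emptyset=\infty$.
The list may consist of a single certificate fitted on separate data.

Alternatively, one list can serve for all $P$.
Fix a countable algebra generating the $\sigma$-field of $\mathcal X$, and form the algebra generated by products of its sets with time intervals that have rational endpoints.
Call the list \emph{complete} if it contains every certificate for which $\lambda$ and $\zeta$ are rational and $a$ is a rational-valued simple function on this algebra.

\begin{theorem}[Finite-sample inference]\label{thm:test}
Suppose that Assumption~\ref{as:loss} holds and that $V$ is constant.
\begin{enumerate}
\item \emph{Level.}
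For every $n$ and every $P$, with probability at least $1-\alpha$, we have $\theta(Q)\le\widehat U(\eps)$ simultaneously for all $\eps\ge0$ and all $Q\in\QP$ with $I(Q)\le\eps$.
\item \emph{Consistency.}
If the list is complete, $P(Y=\tau)>0$, and $\eps>\eps_0$, then
$\limsup_{n\to\infty}\widehat U(\eps)\le\up_I(\eps)$ almost surely.
\end{enumerate}
\end{theorem}

Declaring dominance at budget $\eps$ when $\widehat U(\eps)<0$ thus has level $\alpha$ uniformly over all observed-data distributions.
Under the conditions of part (ii), its power tends to one whenever $\up_I(\eps)<0$.
Since part (i) is simultaneous in $\eps$, one may report the whole range of budgets at which the test rejects.

\section{Conclusion}\label{sec:conc}

Between independent censoring and unrestricted dependence, prediction performance can be bounded without choosing a copula.
Under a mutual information bound, the sharp bounds solve a convex program in the observed-data distribution, and they determine how much dependence a ranking withstands.
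Under a small maximal correlation $\rho$, and for times with densities, their distance from the IPCW value has the leading term $(\gamma/\pi)\rho\log(1/\rho)$.

Several limitations remain.
The budget is an assumption that the data cannot confirm, and the identification results need follow-up to the horizon.
For the maximal correlation, we have obtained the leading term and an outer bound, but not the sharp bounds at a fixed $\rho$.
The inference covers only the unconditional mutual information, its constants are conservative, and we have not examined it in simulations or applications.
Inference under the conditional budget with continuous covariates is left for future work.

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\small
\item Angelos, J. R., Cowen, C. C., \& Narayan, S. K. (1992). Triangular truncation and finding the norm of a Hadamard multiplier. \emph{Linear Algebra and its Applications}, 170, 117--135.
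\item Christensen, T., \& Connault, B. (2023). Counterfactual sensitivity and robustness. \emph{Econometrica}, 91, 263--298.
\item Copas, J., \& Eguchi, S. (2005). Local model uncertainty and incomplete-data bias. \emph{Journal of the Royal Statistical Society, Series B}, 67, 459--513.
\item Gebelein, H. (1941). Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung. \emph{ZAMM}, 21, 364--379.
\item Gerds, T. A., \& Schumacher, M. (2006). Consistent estimation of the expected Brier score in general survival models with right-censored event times. \emph{Biometrical Journal}, 48, 1029--1040.
\item Gill, R. D., \& Johansen, S. (1990). A survey of product-integration with a view toward application in survival analysis. \emph{Annals of Statistics}, 18, 1501--1555.
\item Graf, E., Schmoor, C., Sauerbrei, W., \& Schumacher, M. (1999). Assessment and comparison of prognostic classification schemes for survival data. \emph{Statistics in Medicine}, 18, 2529--2545.
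\item Jin, Y., Ren, Z., \& Zhou, Z. (2022). Sensitivity analysis under the $f$-sensitivity models: A distributional robustness perspective. arXiv:2203.04373.
\item Klein, J. P., \& Moeschberger, M. L. (1988). Bounds on net survival probabilities for dependent competing risks. \emph{Biometrics}, 44, 529--538.
\item Komiyama, Y., \& Matsuda, Y. (2026a). Partial identification of survival prediction performance under dependent right censoring. arXiv:2610.32488.
\item Komiyama, Y., \& Matsuda, Y. (2026b). Partial identification of the concordance index under dependent right censoring. arXiv:2612.19909.
\item Kwapie\'n, S., \& Pe{\l}czy\'nski, A. (1970). The main triangle projection in matrix spaces and its applications. \emph{Studia Mathematica}, 34, 43--68.
\item Larsson, M., Ramdas, A., \& Ruf, J. (2025). The numeraire e-variable and reverse information projection. \emph{Annals of Statistics}, 53.
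\item Li, J. Q. (1999). \emph{Estimation of mixture models}. Doctoral dissertation, Yale University.
\item Lillelund, C. M., Qi, S., \& Greiner, R. (2026). Overcoming dependent censoring in the evaluation of survival models. arXiv:2502.19460.
\item Massart, P. (1990). The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Annals of Probability}, 18, 1269--1283.
\item Massey, J. L., \& Massey, P. C. (2005). Conservation of mutual and directed information. \emph{Proceedings of the IEEE International Symposium on Information Theory}, 157--158.
\item Ober-Reynolds, D. (2024). Robustness to missing data: Breakdown point analysis. Preprint.
\item Peterson, A. V. (1976). Bounds for a joint distribution function with fixed sub-distribution functions: Application to competing risks. \emph{Proceedings of the National Academy of Sciences}, 73, 11--13.
\item R\'enyi, A. (1959). On measures of dependence. \emph{Acta Mathematica Academiae Scientiarum Hungaricae}, 10, 441--451.
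\item Robins, J. M., \& Rotnitzky, A. (1992). Recovery of information and adjustment for dependent censoring using surrogate markers. In \emph{AIDS Epidemiology: Methodological Issues} (pp.\ 297--331). Birkh\"auser.
\item Rubin, D., \& van der Laan, M. J. (2007). A doubly robust censoring unbiased transformation. \emph{International Journal of Biostatistics}, 3(1).
\item Scharfstein, D. O., \& Robins, J. M. (2002). Estimation of the failure time distribution in the presence of informative censoring. \emph{Biometrika}, 89, 617--634.
\item Siannis, F., Copas, J., \& Lu, G. (2005). Sensitivity analysis for informative censoring in parametric survival models. \emph{Biostatistics}, 6, 77--91.
\item Slud, E. V., \& Rubinstein, L. V. (1983). Dependent competing risks and summary survival curves. \emph{Biometrika}, 70, 643--649.
\item Thomas, D. R., \& Grunkemeier, G. L. (1975). Confidence interval estimation of survival probabilities for censored data. \emph{Journal of the American Statistical Association}, 70, 865--871.
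\item Tsiatis, A. (1975). A nonidentifiability aspect of the problem of competing risks. \emph{Proceedings of the National Academy of Sciences}, 72, 20--22.
\item Zheng, M., \& Klein, J. P. (1995). Estimates of marginal survival for dependent competing risks based on an assumed copula. \emph{Biometrika}, 82, 127--138.
\end{list}

\clearpage
\appendix
\section*{Appendix}
\section{Proofs for Section~\ref{sec:id}}\label{app:id}

We use the data-processing inequality and the chain rule for $\KL$, which remain valid when its second argument is a finite measure.
In particular, for every distribution $\mu$ of $(T,X)$,
\begin{equation}\label{eq:chain}
\KL(Q^\flat\,\|\,\Pi_\mu)=\KL(\mu_Q\,\|\,\mu)+J(Q).
\end{equation}
The next lemma records the double robustness of~\eqref{eq:dr} in a form that allows ties.

\begin{lemma}\label{lem:dr}
The transformation $A=A_{F,G}$ is linear and has the following properties.
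\begin{enumerate}
\item $|A\xi|\le2\|\xi\|/\bG(\tau)$, and $A\xi(t,1)-A\xi(t,0)=\{\xi(t)-m(t)\}/\bG(t)$ for $t<\tau$.
\item If $T=t$ is fixed and $C\sim G$, then $\E\,A\xi(Y,\Delta)=\xi(t)$.
\item If $C=c$ is fixed and $T\sim F$, then $\E\,A\xi(Y,\Delta)=\int\xi\,dF$.
\item If $\bF(\tau)>0$, then $A1=1$, and $A\xi(c,0)$ is the $F$-mean of $A\xi(\cdot,1)$ on $(c,\tau]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\omega([0,y))=1/\bG(y)-1$, we have $A\xi=z/\bG(y)-\int_{[0,y)}m\,d\omega$, which gives (i).
The expectation in (ii) is therefore
\[
\xi(t)+\int_{[0,t)}\frac{m(c)}{\bG(c)}\,G(dc)-\int_{[0,t)}m(s)\bG(s+)\,\omega(ds)=\xi(t).
\]
In (iii), $z=\E\{\xi(T)\mid Y,\Delta\}$.
The event $\{s<Y\}$ is empty for $s\ge c$, and for $s<c$ it equals $\{T>s\}$, on which $z-m(s)$ integrates to zero.
This proves (iii).
For (iv), $A1=1$ is immediate.
Average $A\xi(t,1)$ over $t>c$.
The part of the integral in~\eqref{eq:dr} with $s\ge c$ averages to zero by the definition of $m(s)$, and the remaining terms average to $A\xi(c,0)$.
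\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:convex}]
Suppose that $I_V(Q)<\infty$, and let $H_v$ be the distribution of $C$ given $V=v$ under $Q$.
Let $g_v$ and $h_v$ be jointly measurable densities of $G_v$ and $H_v$ with respect to $G_v+H_v$, and put
\[
w_G=(1-\Delta)g_V(Y)+\Delta\bG_V(Y),\qquad w_H=(1-\Delta)h_V(Y)+\Delta\bH_V(Y).
\]
Let $\nu$ be the measure on $(T,O)$ that gives $(T,X)$ the measure $\mu_Q$ and then assigns unit mass to $(Y,\Delta)=(T,1)$ and the measure $G_V+H_V$ on $[0,T)$ to $Y$ with $\Delta=0$.
Then $\Pi_{\mu_Q}=w_G\nu$, and $(\mu_Q\otimes H)^\flat=w_H\nu$.
By data processing, $Q^\flat$ has a $\nu$-density $q$, and $\E_Q\log(q/w_H)\le I_V(Q)$.

By~\eqref{eq:km}, $w_G>0$ almost surely under $P$, and
\[
\E_P\Bigl(\frac{w_H}{w_G}\Bigm|V=v\Bigr)\le\int\bF_v(c+)\,H_v(dc)+\int\bH_v(t)\,F_v(dt)=1 .
\]
The ratio $w_H/w_G$ is a function of $O$, so Jensen's inequality gives
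\[
J(Q)=\E_Q\log\frac q{w_H}+\E_P\log\frac{w_H}{w_G}\le I_V(Q).
\]

To construct $Q'$, keep $(T,O)$ and, when $\Delta=1$, redraw $C$ from $G_V$ conditioned on $[T,\tau]$.
Then $Q'\in\QP$, and $C$ has the same conditional distribution given $(T,O)$ under $Q'$ as under $\mu_Q\otimes G$.
By the chain rule,
\[
J(Q)=\KL(Q'\,\|\,\mu_Q\otimes G)=I_V(Q')+\E\,\KL(Q'_{C\mid V}\,\|\,G_V)\ge I_V(Q').
\]
The first part gives $I_V(Q')\ge J(Q')=J(Q)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mi}]
By Proposition~\ref{prop:convex}, we may replace $I_V$ by $J$ throughout.

\emph{Part (i).}
The nonnegative variable $Z=e^{\lambda\varphi(T,X)}U_{\lambda,a}(O)$ has mean one under every $\Pi_\mu$.
If $J(Q)<\infty$ and $q=dQ^\flat/d\Pi_{\mu_Q}$, then $\E_Q(Z/q)\le1$.
Hence $\log Z$ has an integrable positive part, and Jensen's inequality gives
\begin{equation}\label{eq:weak}
\lambda\theta(Q)+\E_P\log U_{\lambda,a}=\E_Q\log Z\le J(Q).
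\end{equation}
This proves (i).
Because $\eps_0<\infty$, it also shows that $\E_P\log U_{\lambda,a}$ is well defined.

\emph{Part (ii).}
Fix $\lambda$ and put $\Phi=\sup_{Q\in\QP}\{\lambda\theta(Q)-J(Q)\}$, which is finite.
By~\eqref{eq:weak}, $\Phi\le\Psi(\lambda)$.
The first three steps construct a feasible $a$ with $\E_P(-\log U_{\lambda,a})\le\Phi$.

\emph{Step 1: a likelihood formula for $\Phi$.}
For a distribution $\mu$ of $(T,X)$, let $M_\mu$ be the $O$-margin of the finite measure $e^{\lambda\varphi}\Pi_\mu$.
Let $r_\mu$ be the $P$-density of the absolutely continuous part of $M_\mu$.
Then $r_\mu$ is affine in $\mu$, $\E_Pr_\mu\le e^{\lambda\|\varphi\|}$, and $\KL(P\,\|\,M_\mu)=-\E_P\log r_\mu$.
By~\eqref{eq:chain} and data processing, every $Q\in\QP$ satisfies
\begin{equation}\label{eq:dp}
\KL(\mu_Q\,\|\,\mu)+J(Q)-\lambda\theta(Q)=\KL(Q^\flat\,\|\,e^{\lambda\varphi}\Pi_\mu)\ge-\E_P\log r_\mu .
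\end{equation}
Taking $\mu=\mu_Q$ gives $\Phi\le\sup_\mu\E_P\log r_\mu$.
Conversely, suppose that $\E_P\log r_\mu>-\infty$, so that $P\ll M_\mu$.
Draw $O$ from $P$, draw $T$ from its conditional distribution given $O$ under $e^{\lambda\varphi}\Pi_\mu$, and set $C=Y$.
This defines $Q\in\QP$ with equality in~\eqref{eq:dp}, so $\Phi\ge\E_P\log r_\mu$.
Therefore $\Phi=\sup_\mu\E_P\log r_\mu$.

\emph{Step 2: a first-order condition.}
This step follows the construction of the reverse information projection.
Choose $r_n=r_{\mu_n}$ with $\E_P\log r_n$ finite and tending to $\Phi$.
Since $(r_n+r_k)/2$ belongs to the same family,
\[
\E_P\log\cosh\frac{\log r_n-\log r_k}2\le\Phi-\frac{\E_P\log r_n+\E_P\log r_k}2\longrightarrow0 .
\]
The function $\log\cosh(z/2)$ is at least a positive constant times $\min(z^2,|z|)$.
Hence $\log r_n$ converges in $L^1(P)$ to some $\log r_*$, with $0<r_*<\infty$ and $\E_P\log r_*=\Phi$.

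For $0<s\le1/2$, the map $z\mapsto\log\{(1-s)e^z+sr_\mu\}$ is $1$-Lipschitz.
Passing to the limit therefore gives $\E_P\log\{(1-s)r_*+sr_\mu\}\le\Phi$, or
\[
\E_P\,s^{-1}\log(1-s+sr_\mu/r_*)\le0 .
\]
As $s\downarrow0$, the integrand is bounded below and increases to $r_\mu/r_*-1$.
With $u=1/r_*$, we obtain $\E_P(ur_\mu)\le1$ for all $\mu$.

\emph{Step 3: a feasible function.}
For a nonzero finite measure $\nu$ on $[0,\tau]\times\mathcal X$, let $P_\nu$ be the measure of $O$ obtained by drawing $C$ from $G_V$.
Apply Step 2 with $\mu$ proportional to $e^{-\lambda\varphi}\nu$.
It shows that every measure $P'\le P_\nu$ with $P'\ll P$ satisfies
\begin{equation}\label{eq:foc}
\int u\,dP'\le\int e^{-\lambda\varphi}\,d\nu .
\end{equation}
Since $J(Q)<\infty$ for some $Q\in\QP$, the restriction of $P$ to $\Delta=0$ has a density $p(c,x)$ with respect to $G_{v(x)}(dc)P_X(dx)$.
Define
\[
a(c,x)=u(c,0,x)\ind\{p(c,x)>0\},\qquad K(t,x)=\int_{[0,t)}a(c,x)\,G_{v(x)}(dc).
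\]
If the $X$-margin of $\nu$ is absolutely continuous with respect to $P_X$, then the restriction of $P_\nu$ to $\{\Delta=0,p>0\}$ is absolutely continuous with respect to $P$.
The integral of $u$ under this restriction is $\int K\,d\nu$.

First let $\nu$ be the product of a unit mass at $t$ and an arbitrary restriction of $P_X$.
Then~\eqref{eq:foc} gives $K(t,x)\le e^{-\lambda\varphi(t,x)}$ for almost every $x$.
Apply this to all rational $t$, to $\tau$, and to the exceptional times in Assumption~\ref{as:loss}, and redefine $a(\cdot,x)=0$ on the union of the resulting null sets.
Since $K$ is left-continuous in $t$, the inequality now holds for all $(t,x)$, so $a$ is feasible.

Next let $\nu$ be an arbitrary restriction of the measure $P\{(Y,X)\in\cdot\,,\Delta=1\}$.
The restriction of $P_\nu$ to $\Delta=1$ is $\bG_V\nu$, which is also absolutely continuous with respect to $P$.
Including it in~\eqref{eq:foc} gives
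\[
K(Y,X)+\bG_V(Y)\,u(O)\le e^{-\lambda\varphi(Y,X)}\qquad\text{almost surely on }\Delta=1 .
\]
Thus $U_{\lambda,a}\ge u$ almost surely, and $\E_P(-\log U_{\lambda,a})\le\E_P\log r_*=\Phi$.
This proves attainment and $\Psi(\lambda)=\Phi$.

\emph{Step 4: the budget constraint.}
Since $J$ is convex and $\theta$ is linear, the identified set is an interval, and $\up_I$ is finite, concave, and nondecreasing on $(\eps_0,\infty)$.
At $\eps>\eps_0$ it has a supergradient $s\ge0$.
Every $Q\in\QP$ with $J(Q)<\infty$ then satisfies
\[
\theta(Q)\le\up_I(\eps)+s\{J(Q)-\eps\},
\]
as is seen by taking budgets that decrease to $J(Q)$.
For $s'>s$ and $\lambda=1/s'$, the inequality $J\ge0$ now gives
\[
\frac{\eps+\Psi(\lambda)}\lambda=s'\eps+\sup_Q\{\theta(Q)-s'J(Q)\}\le\up_I(\eps)+(s'-s)\eps .
\]
Let $s'\downarrow s$.
The reverse inequality follows from part (i).

\emph{Part (iii).}
By part (ii), $\up_I(\eps)<0$ exactly when $\eps+\Psi(\lambda)<0$ for some $\lambda>0$.
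\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:surv}]
\emph{Part (i).}
Define
\[
Z(t)=(1+\kappa)\exp\Bigl(-\int_{[0,t)}\frac{dP_1}{y+\kappa}\Bigr),\qquad
\Gamma(t)=\exp\Bigl(-\int_{[0,t)}\frac{dP_0}{y+\kappa}\Bigr).
\]
Since $dy=-dP_0-dP_1$, we have $Z\Gamma=y+\kappa$, $dP_0=-Z\,d\Gamma$, and $dP_1=-\Gamma\,dZ$.

Let $Q\in\QP$ give an individual censored at $c$ the event-time distribution $-dZ/Z(c)$ on $(c,\tau)$, with mass $Z(\tau)/Z(c)$ at $\tau$.
This corresponds to the stated hazard.
On $[0,\tau)$, the distribution of $T$ is $dP_1-(1-\Gamma)\,dZ=-dZ$.
Hence $\theta(Q)=Z(\tau)-\kappa=s$, where $s=s(\kappa)$, and in particular $s\ge y(\tau)>0$.

Put $\lambda=\log\{Z(\tau)/s\}=\log(1+\kappa/s)$, which has the sign of $\kappa$, and $a=\bF/Z$.
By~\eqref{eq:km}, $\int_{[0,t)}a\,dG=1-\Gamma(t)$.
Therefore $b(t)=\Gamma(t)$ for $t<\tau$ and $b(\tau)=y(\tau)/Z(\tau)$.
Thus $a$ is feasible, and
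\[
U_{\lambda,a}(O)=\frac{\bF(Y)}{Z(Y)}\Bigl\{1+\frac\kappa{y(Y)}\Bigr\}^{\Delta\ind(Y<\tau)} .
\]
On $\Delta=0$, the density $dQ^\flat/d\Pi_{\mu_Q}$ equals $a(Y)$ if $T<\tau$ and $a(Y)Z(\tau)/s$ if $T=\tau$.
On $\Delta=1$, it equals $\Gamma(Y)/\bG(Y)$ if $T<\tau$ and $y(\tau)/\{s\bG(\tau)\}$ if $T=\tau$.
In all four cases it is $e^{\lambda\varphi}U_{\lambda,a}$, so $J(Q)=\lambda s+\E_P\log U_{\lambda,a}$.
By Fubini's theorem,
\[
\E_P\log\frac{\bF(Y)}{Z(Y)}=-\log(1+\kappa)+\int y\Bigl(\frac1{y+\kappa}-\frac1y\Bigr)dP_1,
\]
and therefore $J(Q)=\eps(\kappa)$.

Inequality~\eqref{eq:weak} holds for either sign of $\lambda$.
It gives $\lambda\theta(\widetilde Q)\le\lambda s$ for every $\widetilde Q\in\QP$ with $J(\widetilde Q)\le\eps(\kappa)$.
Proposition~\ref{prop:convex} completes the proof of (i).

\emph{Part (ii).}
The function $\eps(\kappa)$ is continuous and vanishes at zero.
A positive budget that it does not take on one side of zero therefore exceeds all its values on that side, so the identified set contains all the corresponding values $s(\kappa)$.
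As $\kappa\to\infty$, $s(\kappa)\to1-P_1([0,\tau))$.
Under the divergence condition, $s(\kappa)\to y(\tau)$ as $\kappa\downarrow-y(\tau)$.
Finally, every compatible $Q$ satisfies $y(\tau)\le\theta(Q)\le1-P_1([0,\tau))$.
\end{proof}

In the remaining proofs of this appendix, $V=X$.
Write $\psi_\delta(t,x)=A\varphi(t,\delta,x)$ and
\[
k(T,C,X)=\varphi(T,X)-A\varphi(O).
\]
By Lemma~\ref{lem:dr}, $k$ is bounded, has $G_x$-mean zero for each $(t,x)$, and has $F_x$-mean zero for each $(c,x)$.
It follows that $\E_PA\varphi=\theta^\circ$, that $\sigma^2=\E_{Q^\circ}k^2$, and that
\begin{equation}\label{eq:bias}
\theta(Q)-\theta^\circ=\E_Qk\qquad\text{for every }Q\in\QP .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:limits}]
\emph{Part (i).}
Let $U=A(e^{-\lambda\varphi})$.
Uniformly in the observation,
\[
U=1-\lambda A\varphi+\tfrac12\lambda^2A(\varphi^2)+O(\lambda^3),
\]
so $U>0$ for small $\lambda$.
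By Lemma~\ref{lem:dr}(ii), $a(c,x)=U(c,0,x)$ is then feasible and $U=U_{\lambda,a}$.
Since $\E_PA(\varphi^2)=\E_{Q^\circ}\varphi^2$, expanding the logarithm and applying Theorem~\ref{thm:mi}(i) gives
\[
\up_I(\eps)\le\theta^\circ+\eps/\lambda+\lambda\sigma^2/2+O(\lambda^2).
\]
Also $\up_I(\eps)\ge\theta^\circ$, so $\lambda=\sqrt\eps$ proves the first claim.
If $\sigma>0$, then $\lambda=\sqrt{2\eps}/\sigma$ gives the upper half of the expansion.

For the lower half, let $Q_\lambda$ have density $1+\lambda\{\psi_1(T,X)-A\varphi(O)\}$ with respect to $Q^\circ$.
By Lemma~\ref{lem:dr}(iv), this density has conditional mean one given $O$, so $Q_\lambda\in\QP$ for small $\lambda$.
We have $\psi_1-A\varphi=k+(\psi_1-\varphi)$, and $k$ is orthogonal to functions of $(T,X)$ under $Q^\circ$.
Hence~\eqref{eq:bias} gives $\theta(Q_\lambda)=\theta^\circ+\lambda\sigma^2$.

The $(T,X)$-margin of $Q_\lambda$ has density $1+\lambda(\psi_1-\varphi)$ with respect to that of $Q^\circ$.
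The likelihood ratio defining $J(Q_\lambda)$ is thus $1+\lambda k/\{1+\lambda(\psi_1-\varphi)\}$, and $J(Q_\lambda)=\lambda^2\sigma^2/2+O(\lambda^3)$.
For $\lambda=\sqrt{2\eps}/\sigma-c\eps$ with a sufficiently large constant $c$, we have $J(Q_\lambda)\le\eps$ for all small $\eps$.
This completes the expansion of $\up_I$, and the statements for $\lo_I$ follow by symmetry.

\emph{Part (ii).}
Let $N=\lfloor e^\eps/2\rfloor\ge e^\eps/4$.
Given $Q\in\QP$, round $T$ up to the grid $\{\tau/N,2\tau/N,\dots,\tau\}$ whenever $\Delta=0$.
The resulting $\widetilde Q$ is compatible with $P$, and $|\theta(\widetilde Q)-\theta(Q)|\le L\tau/N$.
Let $\mu$ have $X$-margin $P_X$ and, given $x$, be the equal mixture of $F_x$ and the uniform distribution on the grid.
By~\eqref{eq:km}, $\widetilde Q^\flat\le2\Pi_\mu$ on $\Delta=1$ and $\widetilde Q^\flat\le2N\Pi_\mu$ on $\Delta=0$.
Hence~\eqref{eq:chain} gives $J(\widetilde Q)\le\log(2N)\le\eps$.
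\end{proof}

The upper bounds in Theorem~\ref{thm:rho} rest on a covariance inequality restricted to the triangle $\{t>c\}$.

\begin{lemma}\label{lem:tri}
Let $Q$ be a distribution of $(T,C)$ with margins $F'$ and $G'$ and maximal correlation at most $\rho\in(0,1]$, and put $D=Q-F'\otimes G'$.
For measurable $\alpha$ and $\beta$ bounded in absolute value by one,
\[
\Bigl|\int\alpha(t)\beta(c)\ind(t>c)\,dD\Bigr|
\le\frac\rho\pi\log\frac1\rho\;\|\alpha\|_{L^2(F')}\|\beta\|_{L^2(G')}+5\rho .
\]
\end{lemma}

\begin{proof}
Partition $[0,\tau]$ into the quantiles of $F'$ at the levels $\rho,2\rho,\dots$ below one, taken as singletons, and the gaps that they leave.
There are $N\le3/\rho$ cells, and each gap has $F'$-mass at most $\rho$.
Number the cells in increasing order, and let $i(t)$ be the number of the cell containing $t$.

The indicators $\ind(t>c)$ and $\ind\{i(t)>i(c)\}$ differ only when $t$ and $c$ lie in the same gap.
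This event has probability at most $\rho$ under $F'\otimes G'$.
Under $Q$, its probability is at most $\rho+\rho\sum_E\{F'(E)G'(E)\}^{1/2}\le2\rho$, where the sum is over the gaps.
Replacing the first indicator by the second therefore changes the integral by at most $3\rho$.

Let $u_l=(2l-1)\pi/N$.
For $1\le i,j\le N$,
\begin{equation}\label{eq:fourier}
\ind(i>j)=\frac12+\frac1{2N}\sum_{l=1}^N\frac{\sin\{(i-j-\frac12)u_l\}}{\sin(u_l/2)} .
\end{equation}
Indeed, for an integer $0\le n<N$, the ratio $\sin\{(n+\frac12)u\}/\sin(u/2)$ equals $1+2\sum_{r=1}^n\cos(ru)$, whose average over $u_1,\dots,u_N$ is one.
The case $i\le j$ follows because the sine is odd.

For any real functions $p$ and $q$, the subtraction formula for the sine, the correlation bound, and the Cauchy--Schwarz inequality give
\begin{align*}
\Bigl|\int\alpha(t)\beta(c)\sin\{p(t)-q(c)\}\,dD\Bigr|
&\le\rho\bigl(\|\alpha\sin p\|_2\|\beta\cos q\|_2+\|\alpha\cos p\|_2\|\beta\sin q\|_2\bigr)\\
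&\le\rho\|\alpha\|_2\|\beta\|_2 .
\end{align*}
The same bound holds without the sine factor.
Since $1/\sin u\le1/u+1/(\pi-u)$ on $(0,\pi)$, the coefficients in~\eqref{eq:fourier} sum to at most
\[
\frac12+\frac2\pi\sum_{l=1}^N\frac1{2l-1}
\le\frac12+\frac2\pi+\frac1\pi\log\frac6\rho
\le\frac1\pi\log\frac1\rho+2 .
\]
Adding the discretization error proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rho}]
We argue conditionally on $X=x$ and suppress $x$.
By Lemma~\ref{lem:dr}(i), $\gamma$ is the mean over $X$ of $\gamma_x=\int_0^\tau|\psi_1-\psi_0|\sqrt{fg}\,dt$.

\emph{Part (i).}
Let $F'$ and $G'$ be the margins of $Q$, put $D=Q-F'\otimes G'$, and let $A'=A_{F',G}$.
This transformation uses the true event-time distribution $F'$ together with the product-limit distribution $G$.
Since $Q$ and $F\otimes G$ generate the same observations, Lemma~\ref{lem:dr}(ii) gives $\E_QA'\xi=\int\xi\,dF$ for every bounded $\xi$.
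Lemma~\ref{lem:dr}(iii) gives $\E_{F'\otimes G'}A'\xi=\int\xi\,dF'$.
Functions of $t$ alone have $D$-integral zero, so
\begin{equation}\label{eq:exact}
\int\xi\,d(F'-F)=-\int A'\xi\,dD=\int\ind(t>c)\{A'\xi(t,1)-A'\xi(c,0)\}\,dD .
\end{equation}
Apply Lemmas~\ref{lem:dr}(i) and~\ref{lem:tri} to each of the two terms to obtain
\begin{equation}\label{eq:tv}
\Bigl|\int\xi\,d(F'-F)\Bigr|\le\frac{4\|\xi\|}\eta\Bigl(\frac\rho\pi\log\frac1\rho+5\rho\Bigr).
\end{equation}
Taking $\xi=\varphi$ and averaging over $x$ proves (i).

\emph{Part (ii), upper estimate.}
Consider any sequence $\rho\downarrow0$ and compatible distributions $Q$ with maximal correlation at most $\rho$.
By~\eqref{eq:tv}, $F'\to F$ in total variation.
Moreover, $\bF(t)\bG(t)=Q(T\ge t,C\ge t)$ differs from $\bF{}'(t)\bG{}'(t)$ by at most $\rho$.
Since $\bF\ge\eta$, it follows that $\bG{}'\to\bG$ and $A'\varphi\to A\varphi$ uniformly.
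By~\eqref{eq:exact} and Lemma~\ref{lem:tri}, the conditional bias is therefore
\begin{equation}\label{eq:main}
\int\ind(t>c)\{\psi_1(t)-\psi_0(c)\}\,dD+o\{\rho\log(1/\rho)\}.
\end{equation}

Divide $[0,\tau)$ into $2^n$ equal intervals $E_i$, and treat $\{\tau\}$ as one more cell.
Let $\psi_{1n}$ be the $F$-average of $\psi_1$ on each cell, set to zero on null cells.
By martingale convergence, $\psi_{1n}\to\psi_1$ boundedly and $F$-almost everywhere.
The function $\psi_0$ extends continuously to $[0,\tau]$, because $F$ and $G$ have no atoms before $\tau$.
Let $\psi_{0n}$ be its value at the left endpoint of each cell, so that $\psi_{0n}\to\psi_0$ uniformly.

Fix $n$ and substitute these step functions into~\eqref{eq:main}.
Each product of two distinct cells contributes $O(\rho)$, and $\{\tau\}\times\{\tau\}$ contributes nothing.
Apply Lemma~\ref{lem:tri} to each square $E_i\times E_i$ and to the two approximation errors.
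The upper limit of $\pi/\{\rho\log(1/\rho)\}$ times the conditional bias is then at most
\[
\sum_i|\psi_{1n}-\psi_{0n}|(E_i)\sqrt{F(E_i)G(E_i)}+\|\psi_1-\psi_{1n}\|_{L^2(F)}+\|\psi_0-\psi_{0n}\| .
\]
The sum equals $\int|\psi_{1n}-\psi_{0n}|\sqrt{f_ng_n}\,dt$, where $f_n$ and $g_n$ are the Lebesgue averages of $f$ and $g$ on the intervals.
Since $\sqrt{f_ng_n}\to\sqrt{fg}$ in $L^1$, the displayed expression tends to $\gamma_x$ as $n\to\infty$.
By~\eqref{eq:tv}, the normalized conditional biases are bounded uniformly in $x$, so Fatou's lemma gives
\[
\limsup_{\rho\downarrow0}\frac{\up_R(\rho)-\theta^\circ}{\rho\log(1/\rho)}\le\frac\gamma\pi .
\]

\emph{Part (ii), construction.}
Fix $L>1$ and $0<\iota<1$, and put $\rho'=(1-\iota)\rho$.
Let $E$ be the set of $t<\tau$ at which both $f(t)$ and $g(t)$ lie in $[1/L,L]$.
Define
\[
h(u)=\frac{u}{\pi(u^2+L^2\rho^2)},\qquad
\ell=\int_0^\tau h(u)\,du=\frac1\pi\log\frac1\rho+O(1).
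\]
The function $h$ is the conjugate Poisson kernel.
Its Fourier transform has modulus $e^{-L\rho|s|}$ at frequency $s\ne0$, so convolution with $h$ is a contraction on $L^2(\mathbb R)$.
Put
\[
w(t,c)=\sgn\{\psi_1(t)-\psi_0(t)\}\,\frac{h(t-c)}{\sqrt{f(t)g(c)}}\quad\text{on }E\times E,
\]
and $w=0$ elsewhere.
With expectations taken under $F\otimes G$, let
\[
\widetilde w=w-\E(w\mid T)-\E(w\mid C)+\E w .
\]
Since $|h|\le1/(2\pi L\rho)$, we have $\rho|\widetilde w|\le2/\pi$.
The conditional means of $|w|$ given $T$ and given $C$ are at most $2L\ell$, so those of $|\widetilde w|$ are at most $8L\ell$.
Because $\bF,\bG\ge\eta$, it follows that $|\E(\widetilde w\mid Y,\Delta)|\le8L\ell/\eta$.

We now adjust the margins so that the perturbation leaves the observed data unchanged.
For small $\rho$,
\[
P'=\{1-\rho'\,\E(\widetilde w\mid Y,\Delta)\}\,P
\]
is a probability distribution with $P$-density $1+O(\rho\ell)$.
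Let $F'$ and $G'$ now denote its two product-limit distributions.
Their hazards are those of $F$ and $G$ multiplied by $1+O(\rho\ell)$, and the cumulative hazards of $F$ and $G$ on $[0,\tau)$ are at most $\log(1/\eta)$.
Hence
\begin{equation}\label{eq:ratio}
\frac{dF'}{dF}=1+O(\rho\ell),\qquad\frac{dG'}{dG}=1+O(\rho\ell),
\end{equation}
uniformly on $[0,\tau]$ and in $x$.
Define
\[
Q=F'\otimes G'+\rho'\,\widetilde w\,(F\otimes G).
\]
For small $\rho$, this measure is nonnegative by~\eqref{eq:ratio} and $2/\pi<1$.
Its margins are $F'$ and $G'$, and it generates $P'+(P-P')=P$.
The construction is measurable in $x$, so it defines an element of $\QP$.

For bounded $\alpha$ and $\beta$, the contraction property gives
\begin{align*}
\bigl|\operatorname{Cov}_Q\{\alpha(T),\beta(C)\}\bigr|
&=\rho'\Bigl|\iint\{\alpha(t)-\E_F\alpha\}\{\beta(c)-\E_G\beta\}\,w(t,c)\,F(dt)\,G(dc)\Bigr|\\
&\le\rho'\sd_F(\alpha)\sd_G(\beta).
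\end{align*}
By~\eqref{eq:ratio}, $\Var_F(\alpha)\le\E_F(\alpha-\E_{F'}\alpha)^2\le\{1+O(\rho\ell)\}\Var_{F'}(\alpha)$, and likewise for $\beta$.
Thus $Q$ has maximal correlation at most $\rho$ once $\rho$ is small enough.

\emph{Part (ii), bias of the construction.}
Both conditional means of $k$ vanish under $F\otimes G$, so
\[
\int k\,dQ=\rho'\int kw\,d(F\otimes G)+\int k\,d\{(F'-F)\otimes(G'-G)\}.
\]
The last term is $O(\rho^2\ell^2)$ uniformly in $x$, by~\eqref{eq:ratio}.
The restrictions of $|h|/\ell$ to $(0,\tau)$ and to $(-\tau,0)$ are probability densities that concentrate at zero, so convolution with either converges strongly to the identity on $L^2(\mathbb R)$.
Also, $k=\varphi(t)-\psi_0(c)$ on $t>c$, where $h(t-c)>0$, and $k=\varphi(t)-\psi_1(t)$ on $t<c$, where $h(t-c)<0$.
Consequently,
\begin{align*}
\frac1\ell\int kw\,d(F\otimes G)
\longrightarrow{}&\int_E\sgn(\psi_1-\psi_0)\{(\varphi-\psi_0)-(\varphi-\psi_1)\}\sqrt{fg}\,dt\\
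={}&\int_E|\psi_1-\psi_0|\sqrt{fg}\,dt .
\end{align*}
The left-hand side is bounded by $2L\|k\|$, so we may average over $x$.
By~\eqref{eq:bias},
\[
\liminf_{\rho\downarrow0}\frac{\up_R(\rho)-\theta^\circ}{\rho\log(1/\rho)}
\ge\frac{1-\iota}\pi\,\E_P\int_E|\psi_1-\psi_0|\sqrt{fg}\,dt .
\]
Let $\iota\downarrow0$ and $L\uparrow\infty$ to obtain $\gamma/\pi$.
Replacing $\varphi$ by $-\varphi$ leaves $\gamma$ unchanged and gives the limit for $\lo_R$.
\end{proof}

\section{Proofs for Section~\ref{sec:inf}}\label{app:inf}

Let $P_n$ be the empirical distribution, and let $D_n$ be the Kolmogorov distance between the empirical and true distributions of the real variable $(2\Delta-1)(Y+1)$.
An event that is an interval in this variable has $|P_n-P|\le2D_n$.

\begin{lemma}\label{lem:dkw}
If $P(Y=\tau)>0$ and $\widehat\eta>0$, then $\sup_t|\widehat G([t,\tau])-\bG(t)|\le4D_n/\widehat\eta$.
\end{lemma}

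\begin{proof}
Let $\widehat F$ be the Kaplan--Meier distribution, so that $\widehat F\otimes\widehat G$ generates $P_n$.
Fix $t$ and put $W=A_{\widehat F,G}\,\xi$ with $\xi=\ind_{[t,\tau]}$.
By Lemma~\ref{lem:dr}(ii) and~(iii),
\[
\widehat F([t,\tau])-\bF(t)=\int W\,d(P_n-P).
\]
Here $m$ is nondecreasing, lies in $[0,1]$, and equals one on $[t,\tau)$.
By~\eqref{eq:dr}, $W$ is nonpositive and nonincreasing in $Y$ on $\{Y<t,\Delta=1\}$.
It is nonnegative and nondecreasing in $Y$ on $\{Y<t,\Delta=0\}$.
On $\{Y\ge t\}$, it takes its largest value, $1+\int_{[0,t)}(1-m)\,d\omega$.
Its oscillation is therefore at most $1+\omega([0,t))=1/\bG(t)$, and its sublevel sets are intervals in $(2\Delta-1)(Y+1)$.
Integrating over the levels gives $\bG(t)\,|\widehat F([t,\tau])-\bF(t)|\le2D_n$.
Finally,
\[
\widehat F([t,\tau])\{\widehat G([t,\tau])-\bG(t)\}=(P_n-P)(Y\ge t)-\bG(t)\{\widehat F([t,\tau])-\bF(t)\}.
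\]
Each term on the right is at most $2D_n$ in absolute value, and $\widehat F([t,\tau])\ge\widehat\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:test}]
The function $B_H(\cdot,x)$ is left-continuous outside a fixed finite set, so $N_H$ involves only a countable supremum and is measurable.

\emph{Part (i).}
If $p=P(Y=\tau)$ is zero, then $\widehat U=\infty$ almost surely.
Suppose that $p>0$, fix a certificate, and omit its index.
We have $1\le N_H\le2M^2$ and $N_H-B_H\ge1/M$.
Hence $d_G$ takes values in an interval of length $\log(2M^5/p)\le2M^3/p$.

The inequality $\Pr(D_n>z)\le2e^{-2nz^2}$ (Massart, 1990) and Hoeffding's inequality show that, outside an event of probability $3e^{-2nz^2}=\alpha2^{-l}$,
\[
D_n\le z,\qquad \E_Pd_G\le\E_{P_n}d_G+2M^3z/p .
\]
Suppose that these inequalities hold and that $\eta_n=\widehat\eta-z>0$.
Then $p\ge\eta_n$, and Lemma~\ref{lem:dkw} bounds the uniform distance between the survival functions of $\widehat G$ and $G$ by $e_n=4z/\eta_n$.

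The step function $a(\cdot,x)\ind_{[0,t)}$ has total variation at most $2M$.
Summation by parts therefore gives $|B_{\widehat G}-B_G|\le2M^2e_n$, and the same bound holds for $|N_{\widehat G}-N_G|$.
Bounding the three terms of $d_H$ that depend on $H$ yields
\begin{equation}\label{eq:lip}
|d_{\widehat G}-d_G|\le(2M^2+1/\eta_n+4M^3)\,e_n\le28M^3z/\eta_n^2 .
\end{equation}
Thus $\E_Pd_G\le\E_{P_n}d_{\widehat G}+30M^3z/\eta_n^2$.
Proposition~\ref{prop:convex} and~\eqref{eq:weak} give $\lambda\theta(Q)\le\eps+\E_Pd_G$ whenever $Q\in\QP$ and $I(Q)\le\eps$.
A union bound over $l$ proves (i).

\emph{Part (ii).}
For a fixed certificate, $D_n\to0$ and $\widehat\eta\to p>0$ almost surely.
By Lemma~\ref{lem:dkw} and the argument for~\eqref{eq:lip}, its term in $\widehat U(\eps)$ converges almost surely to $(\eps+\E_Pd_G)/\lambda$.
By Theorem~\ref{thm:mi}(ii), $\Psi$ is finite and convex, hence continuous, and the infimum over $\lambda$ may be restricted to rationals.
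It remains to show that, for each rational $\lambda$, certificates in the list bring $\E_Pd_G$ arbitrarily close to $\Psi(\lambda)$.

Let $a^*$ attain $\Psi(\lambda)$, and write $U^*=U_{\lambda,a^*}$.
Let $B^*\le1$ be the function $B_G$ computed from $a^*$.
For rational $\zeta\in(0,1]$ and $K\ge1$, put
\[
a'=\min\bigl\{\max(a^*,\zeta e^{-\lambda\|\varphi\|}),K\bigr\}.
\]
The quantities computed from $a'$ satisfy $B_G\le B^*+\zeta$ and $1+\zeta\le N_G\le1+2\zeta$, so $N_G-B_G\ge1-B^*$.
The corresponding contribution is therefore at most
\[
-\log\min(U^*,K)+\log(1+2\zeta).
\]
Since $\log U^*$ is integrable, the mean of this bound tends to $\Psi(\lambda)$ as $K\to\infty$ and $\zeta\to0$.

Now fix $K$ and $\zeta$.
Approximate $a'$ in $L^1(G\otimes P_X)$ by rational-valued simple functions on the chosen algebra, keeping them uniformly bounded away from zero and infinity.
The corresponding functions $B_G$ converge uniformly in $t$, in $P_X$-probability.
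Because $\eps_0<\infty$, the censored part of $P$ is absolutely continuous with respect to $G\otimes P_X$, so the values $a(Y,X)$ also converge in probability on $\Delta=0$.
The contributions are uniformly bounded, and hence their means converge.
\end{proof}

\end{document}
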